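\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RN}{\operatorname{RN}}
\newcommand{\hV}{\widehat V}

\title{Convergence of RMNP: A One-Lemma Proof without an Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers that normalize a momentum matrix are now common in neural network training. Their analysis usually unrolls a recursion for the momentum error, which leaves a start-up term in the final bound. For the row-normalized optimizer \textsc{RMNP}, Deng et al.\ state three non-convex convergence bounds that have no such term. Their derivation uses ten lemmas and takes the initial error to be zero, which it is not. In this paper, we prove all three bounds together, with the stated constants and for all parameter values, using one lemma and a short induction. Scale invariance lets us treat the momentum as a weighted average of past gradients, so that no initial error arises. One trial step from the last iterate then pays for the extra variance of the early averages. The proof takes about a page and gives a slightly stronger inequality.
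\end{abstract}

\section{Introduction}

Normalized momentum methods include \textsc{Signum}~\cite{bernstein}, normalized SGD with momentum~\cite{cutkosky} and \textsc{Muon}~\cite{jordan}. Each keeps a moving average of stochastic gradients and steps along a normalized version of it. Deng et al.~\cite{deng} proposed \textsc{RMNP} (Algorithm~\ref{alg}), in which the map $\RN$ rescales every row of the momentum to unit length. Their main theoretical result consists of three bounds on the average gradient norm \cite[Theorems 5.5, 5.7 and 5.9]{deng}, for three pairings of a smoothness condition with a gradient norm.

The simplest route to such bounds that we know is that of Cutkosky and Mehta~\cite{cutkosky}. It derives a recursion for the error $V_t-\nabla f(W_t)$, unrolls it, and estimates three parts: initialization, drift and noise. The first part survives as a start-up term (Table~\ref{tab}), so this route does not give the inequalities of~\cite{deng}. The proof in~\cite{deng} follows the same route but sets the initial error to zero because $V_0=0$. The initial error is in fact $-\nabla f(W_0)$, and the resulting error lemmas are false (Appendix~\ref{app:init}).

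\begin{algorithm}[ht]
\caption{\textsc{RMNP}~\cite{deng} with a constant step size}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W_1\in\R^{m\times n}$, step size $\eta>0$, momentum parameter $\beta\in[0,1)$
\STATE $V_0\leftarrow 0$
\FOR{$t=1,2,\dots$}
\STATE draw a stochastic gradient $G_t$ at $W_t$
\STATE $V_t\leftarrow\beta V_{t-1}+(1-\beta)G_t$
\STATE $W_{t+1}\leftarrow W_t-\eta D_t$, where $D_t=\RN(V_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Work & Initialization & Start-up term\\
\midrule
\cite{cutkosky,kovalev,shen} & $V_1=G_1$ & $\sigma/((1-\beta)T)$\\
\cite{peng} & $V_0=0$ & $\|\nabla f(W_1)\|/((1-\beta)T)$\\
\cite{deng} & $V_0=0$ & none, but the proof omits the initial error\\
Theorem~\ref{thm} & $V_0=0$ & none\\
\bottomrule
\end{tabular}
\caption{Start-up terms in bounds for normalized momentum methods after $T$ steps at noise level $\sigma$, up to numerical and dimensional factors.}
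\label{tab}
\end{table}

We show that the three theorems are nevertheless true as stated, and that the recursion is not needed to prove them. This paper contributes the following.

\begin{itemize}
\item \textbf{One Short Proof of Three Theorems.} A bias--variance estimate for a weighted average and an induction on $T$ replace the ten lemmas and three separate derivations of~\cite{deng}.
\item \textbf{The Bounds at Full Strength.} We add no term or hypothesis and enlarge no constant. The noise term even gains a factor $1-1/T$. To our knowledge, this is the first complete proof of the stated inequalities.
\item \textbf{The Role of Zero Initialization.} The same inequalities fail under the initialization $V_1=G_1$. The start-up terms in the first row of Table~\ref{tab} therefore cannot simply be deleted to obtain them.
\end{itemize}

\section{Related Work}

\paragraph{Convergence of Normalized Momentum Methods}
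Cutkosky and Mehta~\cite{cutkosky} showed that momentum lets normalized SGD converge without large batches. Kovalev~\cite{kovalev} and Pethick et al.~\cite{pethick} treat general norms, and Shen et al.~\cite{shen} prove bounds for \textsc{Muon} that closely resemble those of~\cite{deng}, apart from the start-up term. From this line of work we take the use of an abstract norm and the one-step estimate~\eqref{eq:align}, which also appears in~\cite{deng}. Peng et al.~\cite{peng} analyze a practical form of \textsc{Muon} with zero initialization; they keep the initial gradient in the bound and then estimate it through the initial optimality gap. Yuan et al.~\cite{nora} state bounds of the \textsc{RMNP} form for a projected variant, which we do not consider.

\paragraph{Momentum as a Weighted Average}
Division by $1-\beta^t$ is the bias correction of \textsc{Adam}~\cite{adam}. The closest precedent for our lemma is the analysis of \textsc{Signum} by Bernstein et al.~\cite{bernstein}, who read the momentum as a weighted average and balance its variance against the bias from stale gradients. Their guarantee uses a warm-up period and growing batches.

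\paragraph{An Extra Step at the Last Iterate}
Sharp analyses of deterministic gradient descent~\cite{abbas,rotaru} improve on $f(W_T)\ge f^*$ by considering one more gradient step from $W_T$. We borrow this device. What we add is the observation that, inside an induction on the horizon, it cancels the whole start-up cost of momentum.

\section{Method}

\subsection{Rescaling the Momentum}
Since $\RN(cV)=\RN(V)$ for $c>0$ and $V_0=0$, the direction in Algorithm~\ref{alg} is $D_t=\RN(\hV_t)$, where
\begin{equation}\label{eq:avg}
\hV_t=\frac{V_t}{1-\beta^t}=\sum_{k=0}^{t-1}w_kG_{t-k},
\qquad w_k=\frac{(1-\beta)\beta^k}{1-\beta^t}.
\end{equation}
The weights sum to one. Hence $\hV_t$ differs from $\nabla f(W_t)$ only through drift and noise. For small $t$ the average contains few samples, and its noise lies above the long-run level. Summed over all time, however, this excess is at most $4\beta/(1-\beta)$ times that level.

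\subsection{Paying for the Early Noise}
The desired bound on $\sum_{t\le T}\E\|\nabla f(W_t)\|$ grows by a fixed amount with each step. If the last summand is below this amount, the bound follows from the one for $T-1$. Otherwise the last gradient is large, so a long step from $W_T$ would lower $f$ substantially. The gap $f(W_T)-f^*$, which a telescoping argument normally discards, is then large enough in expectation to cover the excess noise. This trial step occurs only in the proof.

\section{Non-Convex Convergence}

\subsection{Notation}
Matrices lie in $\R^{m\times n}$, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. The sum and the maximum of the Euclidean row lengths are denoted by $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$; these two norms are dual to each other. The map $\RN$ divides each nonzero row by its length and leaves zero rows unchanged. Deng et al.\ call the initial point $W_0$ and put $W_1=W_0-\eta D_0$. As $D_0=\RN(0)=0$, their $W_0$ is our $W_1$.

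\subsection{Assumptions}
The hypotheses are those of~\cite{deng}. Let $\mathcal F_t$ be the history up to and including the draw of $G_t$.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is differentiable, and one of the following holds for all $W,W'$:
\begin{itemize}
\item[(a)] $\|\nabla f(W)-\nabla f(W')\|_F\le L_F\|W-W'\|_F$;
\item[(b)] $\|\nabla f(W)-\nabla f(W')\|_{1,2}\le L_{\infty,2}\|W-W'\|_{\infty,2}$.
\end{itemize}
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:noise}
With batch size $B$, we have $\E[G_t\mid\mathcal F_{t-1}]=\nabla f(W_t)$ and $\E[\|G_t-\nabla f(W_t)\|_F^2\mid\mathcal F_{t-1}]\le\sigma^2/B$ at every step.
\end{assumption}

\begin{assumption}[Finite Gap]\label{as:gap}
The infimum $f^*$ of $f$ is finite. We write $\Delta=f(W_1)-f^*$.
\end{assumption}

\subsection{Main Results}

\begin{theorem}[Convergence of \textsc{RMNP}]\label{thm}
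Let Assumptions~\ref{as:noise} and~\ref{as:gap} hold. Take the smoothness assumption, the norm $\|\cdot\|$ and the constants $L,\kappa,\rho$ from any one of the following rows.
\begin{center}
\upshape
\begin{tabular}{ccccccc}
\toprule
Case & Assumption & $\|\cdot\|$ & $L$ & $\kappa$ & $\rho$ & Result in~\cite{deng}\\
\midrule
(i) & \ref{as:smooth}(a) & $\|\cdot\|_F$ & $L_F$ & $\sqrt m$ & $1$ & Theorem 5.5\\
(ii) & \ref{as:smooth}(a) & $\|\cdot\|_{1,2}$ & $mL_F$ & $1$ & $\sqrt m$ & Theorem 5.7\\
(iii) & \ref{as:smooth}(b) & $\|\cdot\|_{1,2}$ & $L_{\infty,2}$ & $1$ & $\sqrt m$ & Theorem 5.9\\
\bottomrule
\end{tabular}
\end{center}
Then, for every $\eta>0$, $\beta\in[0,1)$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|
\le\frac{\Delta}{T\eta}
+(1+\kappa)\Big(1-\frac1T\Big)
\left[\frac{L\eta\kappa\beta}{1-\beta}+\frac{\rho\sigma}{\sqrt B}\sqrt{\frac{1-\beta}{1+\beta}}\right]
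+\frac{L\eta\kappa^2}{2}.
\end{equation}
\end{theorem}

The three theorems of~\cite{deng} are exactly~\eqref{eq:main} with the factor $1-1/T$ applied only to the first term in the bracket, so they follow at once. Appendix~\ref{app:proof} contains the whole proof.

\begin{remark}[Complexity for Theorem~\ref{thm}]
Suppose $\Delta,\sigma,L>0$ and $B=1$. Put $\Lambda=L\kappa^2$, and choose
\[
1-\beta=\alpha=\min\Big\{1,\sqrt{\Lambda\Delta/(m\sigma^2T)}\Big\},
\qquad \eta=\sqrt{\alpha\Delta/(\Lambda T)}.
\]
Since $1+\kappa\le2\kappa$ and $\kappa\rho=\sqrt m$, the right side of~\eqref{eq:main} is at most
\[
\frac{\Delta}{T\eta}+\frac{2\Lambda\eta}{\alpha}+2\sigma\sqrt{m\alpha}
\le5\max\left\{\Big(\frac{m\Lambda\Delta\sigma^2}{T}\Big)^{1/4},\Big(\frac{\Lambda\Delta}{T}\Big)^{1/2}\right\}.
\]
As the target accuracy $\epsilon$ tends to zero, this gives the complexities announced in~\cite{deng}: $O(m^2L_F\sigma^2\Delta\epsilon^{-4})$ in cases (i) and (ii), and $O(mL_{\infty,2}\sigma^2\Delta\epsilon^{-4})$ in case (iii).
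\end{remark}

\begin{remark}[Other Normalizations]
The proof uses only scale invariance, $\kappa\ge1$ and the four inequalities~\eqref{eq:facts}. It therefore also covers zero-initialized \textsc{Muon} with exact orthogonalization, taking the nuclear norm, its smoothness constant $L$, $\kappa=1$ and $\rho=\sqrt{\min(m,n)}$.
\end{remark}

\subsection{Comparison with Related Work}
The proof in~\cite{deng} has two descent estimates, two alignment estimates, three analyses of the error recursion and three final summations. Ours treats the three cases in one pass, with no error recursion and no double sum.

The argument of~\cite{cutkosky} is about as long as ours, but it stops short of the theorem. Applied correctly to Algorithm~\ref{alg}, it leaves the additional term
\[
\frac{(1+\kappa)\beta\,\|\nabla f(W_1)\|}{(1-\beta)T}.
\]
Estimating $\|\nabla f(W_1)\|\le\sqrt{2L\Delta}$ then recovers the rate, but not the stated inequality. In our proof, the definition~\eqref{eq:avg} replaces the derivation and unrolling of the recursion, and the initial gradient is never carried as an error. The additional work needed for the exact constants is the line~\eqref{eq:tele} and the closing induction.

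\section{Conclusion}
The convergence bounds stated for \textsc{RMNP} in~\cite{deng} are correct and share one short proof. A normalized method started from zero momentum steps along a true average of past gradients from its first iteration. The only cost of starting up is a bounded amount of extra noise, and the optimality gap at the last iterate with a large gradient absorbs it.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\subsection{Notation}
Let $\|\cdot\|_\star$ be the dual of $\|\cdot\|$. In each of the three cases,
\begin{equation}\label{eq:facts}
\begin{gathered}
\|\nabla f(W)-\nabla f(W')\|\le L\|W-W'\|_\star,\qquad \|V\|\le\rho\|V\|_F,\\
\langle V,\RN(V)\rangle\ge\|V\|,\qquad \|\RN(V)\|_\star\le\kappa.
\end{gathered}
\end{equation}
Indeed, $\langle V,\RN(V)\rangle=\|V\|_{1,2}$, the rows of $\RN(V)$ have length at most one, and $\|V\|_F\le\|V\|_{1,2}\le\sqrt m\|V\|_F\le m\|V\|_{\infty,2}$. Integrating $\langle\nabla f(W)-\nabla f(W-\theta U),U\rangle\le L\theta\|U\|_\star^2$ over $\theta\in[0,1]$ gives the usual descent inequality
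\begin{equation}\label{eq:descent}
\langle\nabla f(W),U\rangle\le f(W)-f(W-U)+\tfrac L2\|U\|_\star^2.
\end{equation}
We abbreviate
\[
g_t=\nabla f(W_t),\quad a=\frac{\beta}{1-\beta},\quad d=aL\eta\kappa,\quad
s=\frac{\rho\sigma}{\sqrt B}\sqrt{\frac{1-\beta}{1+\beta}},\quad u_t=\sqrt{1-\beta^t},\quad u_0=0.
\]
Each $W_t$ is bounded, so all expectations below are finite.

\subsection{Proof of the Lemma}

\begin{lemma}\label{lem}
For $t\ge1$, we have $\E\|\hV_t-g_t\|\le d+s+4as(u_t-u_{t-1})$. For $t=1$, the term $d$ can be omitted.
\end{lemma}

\begin{proof}
The weights in~\eqref{eq:avg} form a geometric distribution of mean $a$, conditioned on $k<t$. Thus $\sum_kkw_k\le a$, and
\[
\hV_t-g_t=\sum_kw_k(g_{t-k}-g_t)+\sum_kw_k(G_{t-k}-g_{t-k}).
\]
By~\eqref{eq:facts}, $\|g_{t-k}-g_t\|\le kL\eta\kappa$. So the first sum has norm at most $d$, and it vanishes for $t=1$. The terms of the second sum are martingale differences, hence orthogonal in mean square. By Jensen's inequality, its expected norm is at most $\rho\sigma(\sum_kw_k^2/B)^{1/2}=s\sqrt{1+\beta^t}/u_t$. Finally, $\beta^t=a(u_t^2-u_{t-1}^2)\le2au_t(u_t-u_{t-1})$, and so
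\begin{equation}\label{eq:tele}
\frac{\sqrt{1+\beta^t}}{u_t}\le\frac{1+\beta^t}{u_t}=u_t+\frac{2\beta^t}{u_t}\le1+4a(u_t-u_{t-1}).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}
Put $x_t=\E\|g_t\|$, $F_t=\E[f(W_t)-f^*]/\eta$, $h=L\eta\kappa^2/2$ and $C=h+(1+\kappa)(d+s)$. Multiplied by $T$, inequality~\eqref{eq:main} reads
\begin{equation}\label{eq:goal}
x_1+\dots+x_T\le F_1+h+(T-1)C.
\end{equation}

\emph{The steps of the algorithm.} Since $D_t=\RN(\hV_t)$, the inequalities~\eqref{eq:facts} give
\begin{equation}\label{eq:align}
\langle g_t,D_t\rangle\ge\|\hV_t\|-\kappa\|\hV_t-g_t\|\ge\|g_t\|-(1+\kappa)\|\hV_t-g_t\|.
\end{equation}
Hence~\eqref{eq:descent} with $U=\eta D_t$ yields $x_t\le F_t-F_{t+1}+h+(1+\kappa)\E\|\hV_t-g_t\|$. For $T\ge2$, sum over $t<T$, using Lemma~\ref{lem} and $u_{T-1}\le1$:
\begin{equation}\label{eq:sum}
x_1+\dots+x_{T-1}\le F_1-F_T+h+(T-2)C+(1+4a)(1+\kappa)s.
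\end{equation}

\emph{The trial step.} For $r>0$, choose $U$ with $\|U\|_\star=r\eta$ and $\langle g_T,U\rangle=r\eta\|g_T\|$. As $f(W_T-U)\ge f^*$, inequality~\eqref{eq:descent} yields
\begin{equation}\label{eq:trial}
F_T\ge r\,(x_T-L\eta r/2).
\end{equation}

\emph{Induction on $T$.} For $T=1$, inequality~\eqref{eq:goal} follows from~\eqref{eq:trial} with $r=1$, because $\kappa\ge1$. Let $T\ge2$. If $x_T\le C$, then~\eqref{eq:goal} follows from the case $T-1$. If $x_T>C$, take $r=1+4a$. Then $L\eta r/2=L\eta/2+2aL\eta\le h+(1+\kappa)d=C-(1+\kappa)s$, so~\eqref{eq:trial} gives
\[
F_T\ge r\big(x_T-C+(1+\kappa)s\big)\ge x_T-C+(1+4a)(1+\kappa)s.
\]
Substituting this into~\eqref{eq:sum} gives~\eqref{eq:goal}.
\end{proof}

\section{Analysis of the Initialization}\label{app:init}

The two examples below support statements made in the introduction. The proof of Theorem~\ref{thm} does not use them.

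\paragraph{The Error Lemmas of Deng et al.}
For $T=1$, Lemma~A.6 of~\cite{deng} asserts that
\[
\E\|V_1-g_1\|_F\le\frac{\sigma}{\sqrt B}\sqrt{\frac{1-\beta}{1+\beta}}.
\]
But $\E[V_1-g_1]=-\beta g_1$, so the left side is at least $\beta\|g_1\|_F$. The assertion therefore fails for $\beta>0$, $f(W)=\frac12\|W\|_F^2$ and $W_1$ large. Lemmas~A.9 and~A.10 of~\cite{deng} fail on the same example.

\paragraph{Starting from the First Gradient}
Change Algorithm~\ref{alg} so that $V_1=G_1$. Take $m=n=B=\eta=1$, $f(w)=w^2/2$ and $W_1=0$, so that $\Delta=0$ and $L=\kappa=\rho=1$. Let $G_1=\pm\sigma$ with equal probability, and let $G_t=W_t$ for $t\ge2$. For an integer $N\ge2$, set
\[
\beta=1-1/N,\qquad T=10N,\qquad \sigma=T\beta^{-T}=O(N).
\]
By symmetry we may assume $G_1=-\sigma$. If $t\le T$ and $W_j=j-1$ for all $j\le t$, then $V_t\le-\beta^{t-1}\sigma+(T-1)<0$, so $W_{t+1}=t$. The average gradient norm is thus $(T-1)/2=5N-\frac12$. The right side of~\eqref{eq:main}, even without the factor $1-1/T$, is
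\[
2(N-1)+\frac{2\sigma}{\sqrt{2N-1}}+\frac12=2N+O(\sqrt N).
\]
For large $N$, the modified algorithm violates both~\eqref{eq:main} and the three inequalities of~\cite{deng}.

\end{document}
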